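\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.5in,9in}]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\tod}{\stackrel{D}{\longrightarrow}}
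\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Tests of the Structural Dimension When the Number of Predictors Is Proportional to the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeng and Huang (2026) showed that the number of indices in a regression can be tested when $p/n\to\gamma\in(0,1)$, although the indices cannot be estimated consistently. We determine how well it can be tested. For normal predictors with unknown mean and covariance, we derive the power envelope of all affine invariant tests of $d$ indices against one additional weak index. The envelope is expressed through the efficient score of a $d$-dimensional errors-in-variables model. The noise level of that model solves a fixed-point equation, which we assume to have a unique solution. Tests that slice only the response can fall far below the envelope. We then show that slices may also depend on a convex fit to the same data. The resulting test has level at most $\alpha$ in finite samples for every link, whether or not the fitted model is correct. Under a curvature condition satisfied by the normal linear, logistic, probit and multinomial logistic links, a test of this form attains the envelope.

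\bigskip\noindent
{\bf Keywords}: central subspace, exact test, matrix-variate Beta distribution, power envelope, proportional asymptotics, sliced inverse regression.

\bigskip\noindent
{\bf MSC2020 subject classifications}: Primary 62H15, secondary 62G10, 62E20.
\end{abstract}

\section{Introduction}

Let $Y$ be a response and let $\tilde X\sim\cN_p(\mu,\Sigma)$ be a predictor, with $\mu$ and $\Sigma\succ0$ unknown. The structural dimension $d_0$ is the smallest number of linear combinations of $\tilde X$ that determine the conditional law of $Y$. It is usually estimated by testing
\[
H_0:d_0\le d\qquad\text{against}\qquad H_a:d_0>d
\]
for successive values of $d$. The test of Li (1991) partitions the range of $Y$ into $H$ slices and sums the trailing eigenvalues of the sliced inverse regression (SIR) matrix.

Zeng and Huang (2026) analyzed this test when $p/n\to\gamma$. From a matrix-variate Beta representation, they obtained a version with guaranteed finite-sample level. They also stressed that $d_0$ remains testable when $\gamma>0$, even though an estimated index then carries Gaussian noise that does not vanish. Their simulations show that the main difficulty is to detect a weak last direction, and that their tests differ considerably in doing so.

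This leaves open how much power is possible. The question is unusual because $H_0$ contains $d$ strong directions that cannot be learned. If they were known, one would search for a further direction by slicing jointly on the response and the $d$ indices. We determine how much of that information is left when they are unknown, and we construct an exact test that uses it.

\subsection{Related work}

Tests of dimension for fixed $p$ include those of Schott (1994) and Bura and Cook (2001); see Yu et al.\ (2026) for a recent predictive approach. In the proportional regime, Onatski et al.\ (2013) and Johnstone and Onatski (2020) derived power envelopes for a spike in Gaussian multivariate models. There the maximal invariant is a set of eigenvalues with an explicit density. Ingster et al.\ (2010) studied the detection of a dense regression signal under a global null. We know of no power envelope for a null hypothesis that contains inconsistently estimated indices and an unknown link.

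Several of our ingredients are known. Equation \eqref{eq:fp} below is a form of the Bayes-optimal fixed-point equation for generalized linear models (Barbier et al., 2019), in its version for orthogonal designs (Maillard et al., 2020; Zhang et al., 2026). We justify it by the cavity method (Talagrand, 2011) and a pinning argument (Montanari, 2008). Bellec (2022) and Sawaya et al.\ (2024) treat an adjusted fitted index as a noisy measurement of the true one. Convex losses that imitate the Bayes estimator appear in Bean et al.\ (2013), Advani and Ganguli (2016) and Taheri et al.\ (2020).

Exact tests built from fitted values go back to Tukey (1949) and Milliken and Graybill (1970), for a correctly specified linear model. Our change of variables for a randomly perturbed convex program is that of Chaudhuri et al.\ (2011). Barber and Janson (2022) used it for approximate conditional tests in parametric models. Here it gives finite-sample validity without a correct model or a consistent estimator.

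\subsection{Asymptotic regime}

All limits are taken with
\[
n\to\infty,\qquad p/n\to\gamma\in(0,1),\qquad d\ge1\text{ fixed},
\]
and we write $\delta=1-\gamma$. The additional index enters with strength $n^{-1/4}$. Its contribution to an eigenvalue is then of order $n^{-1/2}$, which is the order of the null fluctuations.

\subsection{Overview of main results}

Section~\ref{sec:pop} defines a noisy version $W$ of the $d$ null indices and an efficient score $k(W,Y)$ for the additional index.

Section~\ref{sec:env} gives the power envelope. By Theorem~\ref{thm:env}, no affine invariant test of asymptotic level $\alpha$ has limiting power above
\begin{equation}\label{eq:env}
\beta^*=\Phi\Bigl(\sqrt{\frac{1-\gamma}{2\gamma}}\;\bE\{k(W,Y)^2\}-z_\alpha\Bigr),
\end{equation}
and the bound is locally sharp.

Section~\ref{sec:exact} extends the Beta representation to slices that depend on fitted indices (Theorem~\ref{thm:rep}). This yields a test with finite-sample level at most $\alpha$ for every link (Corollary~\ref{coro:exact}).

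Section~\ref{sec:power} computes the local power of this test and of the trace tests of Zeng and Huang (Theorem~\ref{thm:power} and Corollary~\ref{coro:sir}). Theorem~\ref{thm:attain} shows that the exact test attains \eqref{eq:env} under a curvature condition on the null link.

Section~\ref{sec:disc} discusses the scope of the results. The supplementary material contains the proofs.

\subsection{Notation}

The $n$ observations are iid. We write $X$ for the design matrix, $\cX=\col(1_n,X)$, and $P$ for the orthogonal projection onto $\cX$. Let $\cF_n=\sigma(\cX,y_1,\dots,y_n)$. A test is {\em affine invariant} if it is $\cF_n$-measurable, apart from independent randomization. This is equivalent to invariance under all invertible affine maps of the predictors.

A {\em frame} is a matrix with orthonormal columns. The law of $F^TP'F$, where $F$ is an $m\times j$ frame and $P'$ projects onto a uniform $s$-dimensional subspace of $\bR^m$, is the matrix-variate Beta distribution $\mathcal B_j(s/2,(m-s)/2)$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the $L^2$ norm and inner product of random variables. Finally, $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.

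\section{Population Quantities}\label{sec:pop}

\subsection{Local alternatives}

Let $(Z,U)\sim\cN_{d+1}(0,I)$ be standardized indices, with $Z\in\bR^d$. Let $\ell(y\mid z,v)$ be a conditional density. The local alternative is
\begin{equation}\label{eq:alt}
Y\mid\tilde X\sim\ell(\,\cdot\mid Z,\,n^{-1/4}U).
\end{equation}
Write $P_0$ for the null model with link $\ell_0(y\mid z)=\ell(y\mid z,0)$. Its scores are
\[
g=\partial_v\log\ell(Y\mid Z,0),\qquad \dot\ell=\nabla_z\log\ell_0(Y\mid Z),
\]
and $\cI=\bE(\dot\ell\dot\ell^T)$. Expectations are under $P_0$ unless stated otherwise.

\begin{assumption}\label{ass:link}
The density $\ell$ is positive. The map $(z,v)\mapsto\ell^{1/2}(\cdot\mid z,v)$ is twice continuously differentiable in $L^2$, and both derivatives have norm at most $Ce^{C(|z|+|v|)}$. The scores $g$ and $\dot\ell$ have finite fourth moments. Moreover, $\var\{\bE(Z\mid Y)\}\succ0$.
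\end{assumption}

The last requirement is the coverage condition for the $d$ null indices. We do not impose it on $U$.

\subsection{The surrogate index}

For a $d\times d$ matrix $\Lambda\succeq0$, let $W=\Lambda Z+\zeta$, where $\zeta\sim\cN_d(0,\Lambda)$ is independent of $(Z,Y)$. Define
\[
\psi_y(w)=\log\int\ell_0(y\mid z)\exp\{w^Tz-z^T(I+\Lambda)z/2\}\,dz .
\]
Then $m=\nabla\psi_Y(W)$ and $V=\nabla^2\psi_Y(W)$ are the conditional mean and covariance of $Z$ given $(W,Y)$. Put $M(\Lambda)=\bE V$. The relevant value of $\Lambda$ solves
\begin{equation}\label{eq:fp}
M(\Lambda)=\delta(\delta I+\Lambda)^{-1}.
\end{equation}
At a solution, $Q:=\var(m)=\Lambda(\delta I+\Lambda)^{-1}$.

\begin{assumption}\label{ass:unique}
Equation \eqref{eq:fp} has only one solution for every ratio in a neighborhood of $\gamma$.
\end{assumption}

\begin{assumption}\label{ass:curv}
The function $\log\ell_0(y\mid\cdot)$ is twice continuously differentiable. For some $C<\infty$ and $0\le\gamma_0<\gamma$, we have $-CI\preceq\nabla_z^2\log\ell_0(y\mid z)\preceq\gamma_0I$ for all $(z,y)$.
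\end{assumption}

\begin{prop}\label{prop:fp}
Suppose Assumption~\ref{ass:link} holds. Then \eqref{eq:fp} has a solution, and every solution satisfies $0\prec\Lambda\preceq\delta\cI/\gamma$. Under Assumption~\ref{ass:unique}, the solution is continuous in $\gamma$. Assumption~\ref{ass:curv} implies Assumption~\ref{ass:unique}.
\end{prop}

The normal linear, logistic, probit and multinomial logistic links satisfy Assumption~\ref{ass:curv} for every $\gamma$. The envelope itself requires only Assumptions~\ref{ass:link} and~\ref{ass:unique}.

\subsection{The efficient score}

Let $\Lambda$ solve \eqref{eq:fp}, and write $\bar h=\bE(h\mid W,Y)$ for a function $h(Z,Y)$. Integration by parts gives
\[
f:=\bE(\dot\ell\mid W,Y)=(I+\Lambda)m-W .
\]
Since $\bE(f\mid Y)=\bE(Z\mid Y)$, the matrix $\bE(ff^T)$ is nonsingular. Define
\[
a^*=\{\bE(ff^T)\}^{-1}\bE(f\bar g),\qquad g^*=g-a^{*T}\dot\ell,\qquad k=\bar g-a^{*T}f=\bE(g^*\mid W,Y).
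\]
The term $a^{*T}\dot\ell$ corresponds to tilting $Z$ toward $U$, which does not raise the structural dimension. Since $\bE(g^*\mid Z,W)=0$ and $\bE(g^*f)=0$,
\begin{equation}\label{eq:orth}
g^*\text{ and }k\text{ are orthogonal to }1,\ Z,\ W\text{ and }m .
\end{equation}
We set $J=\delta\|k\|^4/(2\gamma)$, so that $\beta^*=\Phi(\sqrt J-z_\alpha)$.

\section{The Power Envelope}\label{sec:env}

Call a sequence of $d$-index models a {\em local null} if the law of $(Z,Y)$ has density $p_n$ relative to $P_0$, where $\sqrt n(p_n^{1/2}-1)$ converges in $L^2(P_0)$.

\begin{theorem}[Power envelope]\label{thm:env}
Suppose Assumptions~\ref{ass:link} and~\ref{ass:unique} hold. There are $\cF_n$-measurable statistics $L_n$ and a local null $P_n^*$ with the following properties.
\begin{enumerate}
\item[(a)] Under every local null, $\log L_n\tod\cN(-J/2,J)$.
\item[(b)] On $\cF_n$, the likelihood ratio of \eqref{eq:alt} to $P_n^*$ is $L_n+o_p(1)$ under $P_n^*$.
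\item[(c)] Every affine invariant test with limiting size at most $\alpha$ under $P_n^*$ has limiting power at most $\beta^*$ under \eqref{eq:alt}. If $J>0$, the test that rejects when $\log L_n>z_\alpha\sqrt J-J/2$ has limiting power $\beta^*$, and limiting size $\alpha$ under every local null.
\end{enumerate}
\end{theorem}

The dimension of the predictor affects \eqref{eq:env} in two ways. The factor $\{\delta/(2\gamma)\}^{1/2}$ is the cost of not knowing the direction of $U$ or the covariance $\Sigma$. The passage from $g$ to $k$ is the cost of not knowing the null model.

The idea of the proof is as follows. If the null indices were observed, the log likelihood ratio would be asymptotically a quadratic form in the vector $\{g(z_i,y_i)\}_{i\le n}$. We must average its exponential over the conditional law of all the $z_i$. Exchangeability reduces the derivative of this average to a calculation for one observation. That calculation has an error term caused by the unknown accuracy of the estimated indices. By \eqref{eq:orth}, this term is a product of two small factors, so a Gaussian approximation without any rate suffices.

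The statistic $L_n$ is a high-dimensional integral, and its calibration is only local. We next construct a test that is computable and valid on all of $H_0$.

\section{An Exact Representation for Fitted Slices}\label{sec:exact}

The test has three steps.
\begin{enumerate}
\item {\em Fit.} Choose strongly convex, twice continuously differentiable losses $\rho_i:\bR^d\to\bR$. They may depend on the responses and on independent randomization. Draw an independent $n\times d$ matrix $\xi$ from any density; it may be arbitrarily small. Let $u$ minimize
\[
\sum_{i=1}^n\{\rho_i(u_i)-\xi_i^Tu_i\}
\]
over $n\times d$ matrices with columns in $\cX$. Let $r$ have rows $\nabla\rho_i(u_i)-\xi_i$, so that $Pu=u$ and $Pr=0$.
\item {\em Slice.} Form an $n\times q$ matrix $\Psi$, with $t=q-d\ge1$, as any function of the responses, the randomization, $u$ and $r$. For example, its columns may indicate cells of a partition of the values of $(y_i,u_i,r_i)$.
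\item {\em Test.} Let $F$ be a frame spanning the residuals of $\Psi$ after regression on $(1_n,u,r)$. Compute
\[
T_d=\sum_{j>d}\lambda_j(F^TPF).
\]
If these residuals have rank less than $q$, the test does not reject.
\end{enumerate}

Let $\kappa$ be the condition number of the block diagonal matrix $D$ with blocks $\nabla^2\rho_i(u_i)$; it is observed. Put
\[
p'=p-2d,\qquad n'=n-1-3d,\qquad \gamma'=p'/n',
\]
and, for a symmetric matrix $0\preceq B\preceq I$,
\[
\Delta(B)=2d\sqrt\kappa\,\sum_j\bigl|\arccos\sqrt{\lambda_j(B)}-\arccos\sqrt{\gamma'}\bigr| .
\]
Under $H_0$, let $z$ be the $n\times d$ matrix of true indices, padded with further standardized coordinates if $d_0<d$. Let $\cG$ be generated by $z$, the responses, the randomization, $u$ and $r$. Put $\cL=\col(1_n,z,u,r)^\perp$.

\begin{theorem}\label{thm:rep}
Suppose $H_0$ holds, with an arbitrary link. Let $F_0$ be a $\cG$-measurable $n\times j$ frame in $\cL$, where $1\le j\le\min(p',n'-p')$. Let $\bB\sim\mathcal B_j(p'/2,(n'-p')/2)$. For every measurable $\varphi\ge0$, almost surely,
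\[
\frac{\bE_\bB\{e^{-\Delta(\bB)}\varphi(\bB)\}}{\bE_\bB\,e^{\Delta(\bB)}}
\le\bE\{\varphi(F_0^TPF_0)\mid\cG\}\le
\frac{\bE_\bB\{e^{\Delta(\bB)}\varphi(\bB)\}}{\bE_\bB\,e^{-\Delta(\bB)}} .
\]
\end{theorem}

If $\kappa=O_p(1)$, then $\Delta(\bB)=O_p(n^{-1/2})$. In this case the conditional law of $F_0^TPF_0$ approaches the Beta law in total variation. Thus, once $u$ and $r$ are regressed out, using the data twice has no asymptotic effect on the null law.

\begin{coro}[Exact test]\label{coro:exact}
Suppose $t\le\min(p',n'-p')$, take $j=t$, and define
\[
\pi(x)=\bE_\bB\bigl[e^{\Delta(\bB)}1\{\tr\bB\ge x\}\bigr]\big/\bE_\bB\,e^{-\Delta(\bB)} .
\]
The test that rejects when $\pi(T_d)\le\alpha$ has size at most $\alpha$ under every distribution in $H_0$.
\end{coro}

We call this the {\em fitted-slice test}. It requires one convex fit and the simulation of $t\times t$ Beta matrices. As in Zeng and Huang (2026), ``exact'' means that the level is guaranteed in finite samples.

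\section{Local Power}\label{sec:power}

\subsection{A general formula}

Let $F_0$ be a frame spanning $\col(F)\cap\col(z)^\perp$. We also write $g$ for the vector with entries $g(z_i,y_i)$.

\begin{theorem}\label{thm:power}
Suppose Assumption~\ref{ass:link} holds and $q$ is fixed. Suppose that, under $P_0$, $\kappa=O_p(1)$, the $d$th singular value of $F^Tz/\sqrt n$ is bounded away from zero in probability, and $|F_0^Tg|^2/n\toP v_0$. Then the power of the fitted-slice test under \eqref{eq:alt} converges to
\[
\Phi\bigl(v_0\sqrt{\delta/(2\gamma t)}-z_\alpha\bigr).
\]
\end{theorem}

\begin{coro}\label{coro:sir}
Suppose Assumptions~\ref{ass:link} and~\ref{ass:unique} hold. Fix $H\ge d+2$ slices of $Y$ that have positive probability and satisfy the coverage condition under $P_0$. Let $k_H$ be the projection of $g$ onto the functions of the slice label that are orthogonal to $1$ and $Z$. The exact and corrected tests of Zeng and Huang (2026) have limiting power
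\[
\Phi\Bigl(\sqrt{\frac{\delta}{2\gamma}}\,\frac{\|k_H\|^2}{\sqrt{H-d-1}}-z_\alpha\Bigr),
\]
and $\|k_H\|\le\|\bE(k\mid Y)\|\le\|k\|$.
\end{coro}

These tests lose power for two reasons. They spread it over $H-d-1$ contrasts, and they miss the part of $k$ that is not a function of $Y$. No choice of response slices removes the second loss.

\subsection{Attaining the envelope}

Erase each response independently with a small probability $\varepsilon$, and let $e_i$ indicate erasure. The partly erased response $y_i^\circ$ follows another $d$-index model. Compute $\Lambda$, $\psi$ and $k$ for that model, and let $\psi_y^*$ be the convex conjugate of $\psi_y$. Use the losses and fitted surrogate indices
\begin{equation}\label{eq:loss}
\rho_i(u_i)=\psi^*_{y_i^\circ}(u_i)-u_i^T(\delta I+\Lambda)u_i/2,\qquad
\hat W_i=r_i+(\delta I+\Lambda)u_i ,
\end{equation}
and let $\xi$ have iid $\cN(0,1/n)$ entries.

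By the coverage condition, there is a bounded $\bR^d$-valued function $b$ with
\begin{equation}\label{eq:b}
\bE\,b(Y)=0,\qquad\bE\{Zb(Y)^T\}=I .
\end{equation}
Let $\chi(w,y^\circ)$ be a bounded approximation to $k$ that is Lipschitz in $w$. Take $q=d+1$, and let $\Psi$ have rows
\begin{equation}\label{eq:feat}
\bigl(\chi(\hat W_i,y_i^\circ),\ e_i\,b(y_i)^T\bigr).
\end{equation}
The erased responses are needed because an optimal fit leaves no detectable signal about $Z$. They supply the $d$ large eigenvalues that $T_d$ discards.

\begin{theorem}[Attainment]\label{thm:attain}
Suppose Assumptions~\ref{ass:link} and~\ref{ass:curv} hold and $k\ne0$. For suitable deterministic sequences $\varepsilon_n$ and $\chi_n$, the fitted-slice test defined by \eqref{eq:loss} and \eqref{eq:feat} has limiting power $\beta^*$ under \eqref{eq:alt}. Its size is at most $\alpha$ under every distribution in $H_0$, whenever $2d+1\le p\le n-d-2$.
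\end{theorem}

For these links, finite-sample validity over the whole nonparametric null therefore costs no asymptotic power. Like any point-optimal test, this one is tuned to a working alternative. A wrong choice affects only its power.

\subsection{Two examples}

\emph{An interaction in a linear model.} Let
\[
Y=\rho Z+\sqrt{1-\rho^2}\,(\epsilon+c\,n^{-1/4}ZU),\qquad\epsilon\sim\cN(0,1),
\]
so that $g=cZ\epsilon$. Equation \eqref{eq:fp} gives $Q=\rho^2/\{\rho^2+\gamma(1-\rho^2)\}$. By symmetry $a^*=0$, so $k=c\{m\bar\epsilon-\bE(m\bar\epsilon)\}$. Here $(m,\bar\epsilon)$ is normal, with variances $Q$ and $1-\gamma Q$ and squared covariance $\gamma Q(1-Q)$. Hence
\[
\|k\|^2=c^2Q(1+\gamma-2\gamma Q),\qquad\|k_H\|^2\le2c^2\rho^2(1-\rho^2).
\]
Take $\rho^2=0.8$, which corresponds to Model 1 of Zeng and Huang (2026), with $\gamma=0.25$, $H=10$ and $\alpha=0.05$. When $c$ is such that $\beta^*=0.95$, the limiting power in Corollary~\ref{coro:sir} is below $0.13$.

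\emph{A binary response.} Let the log odds of $Y=1$ be $Z+n^{-1/4}ZU$. There are only two response slices, so SIR provides no test of $d_0\le1$. If $k$ were zero, then $\bE\{(Z-a^*)\var(Y\mid Z)\mid W\}$ would vanish, contradicting the completeness of the normal location family. Thus $\beta^*>\alpha$, and an exact test attains this power.

\section{Discussion and Conclusion}\label{sec:disc}

In testing for one more index, the unknown null directions act as a Gaussian measurement error whose size is determined by \eqref{eq:fp}. The information that remains can be extracted by slicing on fitted indices, and the finite-sample level guarantee of SIR is retained.

The results have several limitations. The envelope concerns affine invariant tests, a class that includes the SIR tests and excludes tests that exploit sparsity. We do not treat links for which \eqref{eq:fp} has several solutions. Without Assumption~\ref{ass:curv}, the loss \eqref{eq:loss} may be nonconvex, and we have then shown attainment only by the locally calibrated test of Theorem~\ref{thm:env}. When $k=0$, no invariant test has nontrivial power at the scale $n^{-1/4}$, and the correct scale remains to be found. Finally, all proofs use the normality of the noise predictors.

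\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Advani, M. and Ganguli, S. (2016). An equivalence between high dimensional Bayes optimal inference and M-estimation. {\em NeurIPS} 29.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. {\em Ann. Statist.} 50.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. {\em PNAS} 116.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. {\em PNAS} 110.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\em J. Funct. Anal.} 22.

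Bura, E. and Cook, R. D. (2001). Extending sliced inverse regression: the weighted chi-squared test. {\em JASA} 96.

Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011). Differentially private empirical risk minimization. {\em JMLR} 12.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality. {\em Bernoulli} 1.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. {\em Electron. J. Stat.} 4.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. {\em Ann. Statist.} 48.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\em JASA} 86.

Maillard, A., Loureiro, B., Krzakala, F. and Zdeborov\'a, L. (2020). Phase retrieval in high dimensions: statistical and computational phase transitions. arXiv:2006.05228.

Milliken, G. A. and Graybill, F. A. (1970). Extensions of the general linear hypothesis model. {\em JASA} 65.

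Montanari, A. (2008). Estimating random variables from random sparse observations. {\em Eur. Trans. Telecommun.} 19.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\em Ann. Statist.} 41.

Payar\'o, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. {\em IEEE Trans. Inform. Theory} 55.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Schott, J. R. (1994). Determining the dimensionality in sliced inverse regression. {\em JASA} 89.

Taheri, H., Pedarsani, R. and Thrampoulidis, C. (2020). Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284.

Talagrand, M. (2011). {\em Mean Field Models for Spin Glasses, Volume I}. Springer.

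Tukey, J. W. (1949). One degree of freedom for non-additivity. {\em Biometrics} 5.

Yu, Y., Wang, G., Liu, L. and Zou, C. (2026). Model-agnostic and uncertainty-aware dimensionality reduction in supervised learning. arXiv:2601.10357.

Zeng, P. and Huang, H. (2026). Sliced inverse regression revisited: when the number of predictors grows proportionally with the sample size. arXiv preprint, November 2026.

Zhang, Y., Ji, H. C., Venkataramanan, R. and Mondelli, M. (2026). Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.
\par}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thefact}{S\arabic{fact}}
\begin{center}{\LARGE Supplementary Material}\end{center}

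Section~\ref{s:facts} fixes coordinates and lists known results. Section~\ref{s:fp} proves Proposition~\ref{prop:fp}. Section~\ref{s:post} studies the conditional law of the null indices given $\cF_n$. Sections~\ref{s:env}--\ref{s:power} prove the results of Sections~\ref{sec:env}--\ref{sec:power}.

\section{Standard Coordinates and Auxiliary Facts}\label{s:facts}

By affine invariance we take $X=(z,X_N)$, where $X_N$ has $p_0=p-d$ columns. Under the null, $X_N$ is standard normal and independent of $z$ and the responses. We take the law of $Y$ under $P_0$ as the dominating measure for $\ell$.

Let $\cC_n=\sigma(\cF_n,z)$. A subscript $c$ denotes column centering, and $P_c$ projects onto $\col(X_c)$. A function $h(z,y)$ is identified with the vector of its sample values, and
\[
\hat h=\bE(h\mid\cF_n),\qquad\hat m=\bE(z\mid\cF_n).
\]
The columns of $\hat m$ lie in $\cX$. The symbols $O_*$ and $o_*$ denote bounds that hold in $L^j$ for every finite $j$. A sequence that is $O_*(1)$ and $o_p(1)$ is $o_*(1)$. Conditioning on ``rows'' means conditioning on the complete observations $(x_i,y_i)$. When rows are added or deleted, $p$ is held fixed. We pass to subsequences without comment.

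\begin{fact}\label{fact:M}
\begin{enumerate}
\item[(a)] $M(\Lambda)^{-1}\preceq I+\Lambda+\cI$ (the van Trees inequality; Gill and Levit, 1995).
\item[(b)] $M$ is continuous, and its derivative in a direction $A\succeq0$ is $-\bE(VAV)$ (Payar\'o and Palomar, 2009, applied conditionally on $Y$).
\item[(c)] If a density $e^{-\varphi}$ satisfies $0\prec A\preceq\nabla^2\varphi\preceq A'$, its covariance lies between $A'^{-1}$ and $A^{-1}$ (the Cram\'er--Rao inequality; Brascamp and Lieb, 1976).
\end{enumerate}
\end{fact}

\begin{fact}[Zeng and Huang, 2026, Lemma S3]\label{fact:beta}
If $\bB\sim\mathcal B_j(s/2,(m-s)/2)$ and $s/m\to\gamma$, then $\sqrt m\{\bB-(s/m)I\}$ converges in law to a symmetric centered normal matrix. Its entries on and above the diagonal are independent, with variances $2\gamma\delta$ and $\gamma\delta$, respectively.
\end{fact}

We also use the following standard properties. The matrix in Fact~\ref{fact:beta} has bounded exponential moments. Each leverage $P_{ii}$ tends to $\gamma$. The smallest singular value of $(1_n,X)/\sqrt n$ is bounded away from zero in probability.

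\section{Proofs for Section~\ref{sec:pop}}\label{s:fp}

\begin{proof}[Proof of Proposition~\ref{prop:fp}]
Solutions are the fixed points of $\Lambda\mapsto\delta\{M(\Lambda)^{-1}-I\}$. By Fact~\ref{fact:M}(a), this map takes values between $0$ and $\delta(\Lambda+\cI)$. It therefore preserves the set $\{0\preceq\Lambda\preceq\delta\cI/\gamma\}$, and this set contains all fixed points. Brouwer's theorem gives existence. Since $Q\succeq\var\{\bE(Z\mid Y)\}$, every solution is positive definite. Compactness and uniqueness give continuity.

Under Assumption~\ref{ass:curv}, Fact~\ref{fact:M}(c) gives, for every $\Lambda\succeq0$,
\begin{equation}\label{eq:curv}
(\gamma-\gamma_0)I\preceq V^{-1}-(\delta I+\Lambda)\preceq(\gamma+C)I .
\end{equation}
Suppose $\Lambda_1\ne\Lambda_2$ are solutions, and put $\Gamma_i=\delta I+\Lambda_i$. Let $c$ be the smallest number with $\Gamma_1\preceq c\Gamma_2$. After relabeling, $c>1$. By Fact~\ref{fact:M}(b) and \eqref{eq:curv}, for $\tau\ge1$,
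\[
\frac{d}{d\tau}\{\tau M(\tau\Gamma_2-\delta I)\}=\bE(V-V\tau\Gamma_2V)\succ0 .
\]
Hence $\delta\Gamma_1^{-1}=M(\Lambda_1)\succeq M(c\Gamma_2-\delta I)\succ\delta(c\Gamma_2)^{-1}$. This contradicts the minimality of $c$. The argument applies to every ratio above $\gamma_0$.
\end{proof}

\section{The Conditional Law of the Null Indices}\label{s:post}

In this section we work under $P_0$ and Assumptions~\ref{ass:link} and~\ref{ass:unique}. Let $(x,Y)$ be row $n+1$, with index $Z$, and put
\[
\nu=X_c(X_c^TX_c)^{-1}(x-\bar x).
\]
Then $\cF_{n+1}=\sigma(\cF_n,\nu,Y)$. For a matrix $a$ with $n$ rows, let $B(a)$ be the slope in its least squares regression on $(1_n,X)$. We call $a^T\nu=B(a)^T(x-\bar x)$ the {\em prediction} of $a$.

\begin{lemma}[Predictions]\label{lem:pred}
Let $a$ be $\cC_n$-measurable, with a fixed number of columns and $|a|^2/n=O_*(1)$.
\begin{enumerate}
\item[(a)] Given the first $n$ rows, $a^T\nu=\theta_0+\theta_1Z+\cN(0,\theta_2)$, with noise independent of $(Z,Y)$. The parameter $\theta=(\theta_0,\theta_1,\theta_2)$ is $O_*(1)$, and
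\[
\theta_0=o_*(1),\qquad\theta_1=a^Tz_c/n+o_*(1),\qquad\delta\theta_2=a^TP_ca/n-\theta_1\theta_1^T+o_*(1).
\]
\item[(b)] Let $a^\circ$ satisfy the same conditions for the first $n^\circ\le n$ rows, where $p/n^\circ$ is bounded away from one. Then
\[
|B(a)-B(a^\circ)|^2\le O_p(n^{-1})\bigl(|a_{1:n^\circ}-a^\circ|^2+|a_{n^\circ+1:n}|^2+n-n^\circ\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write the residual of $X_N$ on $(1_n,z)$ as $EA$, where $E$ is a $\cC_n$-measurable frame. The square matrix $A$ is independent of $\cC_n$ and is orthogonally invariant on both sides. Thus $AA^T$ is Wishart with $n-d-1$ degrees of freedom. The noise and signal blocks of $B(a)$ are
\[
B_N=A^{-1}E^Ta,\qquad B_S=(z_c^Tz_c)^{-1}z_c^T(a-X_NB_N).
\]
We have $\theta_0=-B(a)^T\bar x$, $\theta_1=B_S^T$ and $\theta_2=B_N^TB_N$. For a fixed vector $e$, the form $e^T(AA^T)^{-1}e$ is distributed as $|e|^2/\chi^2_{n-p}$. Polarization gives $\delta\theta_2=a^TEE^Ta/n+o_*(1)$. The projection of $X_N$ onto $\col(1_n,z)$ is conditionally standard normal given $(\cC_n,A)$. Hence $(1_n,z_c)^TX_NB_N/n=o_*(1)$, and the claims follow.

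(b) Regress on $(1_n,X)$ the residual of $a$ from the fit to $a^\circ$. The old residual vector, padded with zeros, is orthogonal to $\cX$. The squared norm of what remains is $O_p(1)$ times the expression in parentheses. Divide by the squared smallest singular value of $(1_n,X)$.
\end{proof}

Let $\varpi(z,y)=\delta^{-d/2}e^{-\gamma|z|^2/2}\ell_0(y\mid z)$. This is the density of $(Z,Y)$ relative to the product of $\cN_d(0,I/\delta)$ and the law of $Y$.

\begin{lemma}[Gaussian approximation]\label{lem:cav}
Let $a$ be as in Lemma~\ref{lem:pred}, with columns in $\col(X_c)$, the first $d$ of which form $z_c$. Suppose that $a^Ta/n\toP\Gamma\succ0$ and $|\var(\operatorname{vec}a\mid\cF_n)|=o_p(n)$. Put
\[
\hat a=\bE(a\mid\cF_n),\qquad\Gamma_n=\bE\{(a-\hat a)^T(a-\hat a)\mid\cF_n\}/n .
\]
For bounded $\varphi(v,y)$, let $\tilde\varphi$ be the mean of $\varphi(v,Y)$ when $v$ has the law proportional to
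\[
\varpi(v_{1:d},Y)\,\cN(dv;\hat a^T\nu,\Gamma_n/\delta).
\]
Then, for every $\cC_n$-measurable $H=O_*(1)$,
\[
\bE\bigl[H\{\varphi(a^T\nu,Y)-\tilde\varphi\}\mid\cF_{n+1}\bigr]=o_*(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the law of $\nu$.} We have $z_c^T\nu=Z-\bar z$. Given $(\cC_n,Z,Y)$, the vector $E^T\nu$ is $A^{-T}$ times an independent $\cN(0,(1+l)I)$ vector, where
\[
l=1/n+(Z-\bar z)^T(z_c^Tz_c)^{-1}(Z-\bar z)=O_p(1/n).
\]
It is therefore spherical, with squared length $(1+l)\chi^2_{p_0}/\chi^2_{n-p}$. On an enlarged space it is $\cN(0,(1+l)I/K)$ given a variable $K\sim\chi^2_{n-p}$ that is independent of $(\cC_n,Z,Y)$. Conditioning on $K$ as well can only increase the $L^1$ norm that we must bound.

Dropping $l$ costs $O_p(n^{-1/2})$ in total variation. Let $\bE_0$ integrate $\nu\sim\cN(0,P_c/K)$ and an independent $Y$. We have $\bar z\to0$ and $z_c^Tz_c/K\to I/\delta$, and $\bE\varpi(z,Y)$ is bounded in $z$. Thus the density of $(\nu,Y)$ given $(\cC_n,K)$, relative to $\bE_0$, is within $o_p(1)$ of $\varpi(z_c^T\nu,Y)$ in $L^1$. Let $[\,\cdot\,]$ average over $z$ given $\cF_n$, with $(\nu,Y,K)$ held fixed. By Bayes' formula, it suffices to prove that
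\begin{equation}\label{eq:bayes}
\bE\,\bE_0\bigl|[H\varpi\varphi]-\tilde\varphi\,[H\varpi]\bigr|\to0 .
\end{equation}

\emph{Step 2: two copies.} Let $a^1,a^2$ be conditionally independent copies of $a$ given $\cF_n$. The variance assumption gives
\[
(a^1-\hat a)^T(a^2-\hat a)=o_p(n),\qquad(a^1-\hat a)^T\hat a=o_p(n).
\]
Together with $a^Ta/n\to\Gamma$, this gives $(a^1-\hat a)^T(a^1-\hat a)/n=\Gamma_n+o_p(1)$. Under $\bE_0$, the normal vectors $\hat a^T\nu$, $(a^1-\hat a)^T\nu$ and $(a^2-\hat a)^T\nu$ are thus asymptotically independent. Put $\mathsf Nh=\int h(v,Y)\,\cN(dv;\hat a^T\nu,\Gamma_n/\delta)$. For bounded $h$ that is Lipschitz in $v$, expanding the square with two copies yields
\[
\bE\,\bE_0\bigl([Hh(a^T\nu,Y)]-[H]\,\mathsf Nh\bigr)^2\to0 .
\]
In both terms the marginal law of $v$ tends to $\cN(0,\Gamma/\delta)$ in total variation. By approximation, convergence in $L^1$ therefore holds for $h=\varpi\varphi$ and $h=\varpi$. Since $\tilde\varphi=\mathsf N(\varpi\varphi)/\mathsf N\varpi$ is bounded, \eqref{eq:bayes} follows.
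\end{proof}

Translations are continuous in $L^1$, so we may replace $z_c^T\nu=Z-\bar z$ by $Z$ in $\varphi$.

\begin{lemma}[Identification]\label{lem:Q}
We have $\hat m^T\hat m/n\toP Q$ and $\hat m^Tz/n\toP Q$. Moreover, $|\var(\operatorname{vec}z_c\mid\cF_n)|=o_p(n)$, and $|\var(h\mid\cF_n)|=o_p(n)$ for bounded $h$.
\end{lemma}

\begin{proof}
Let $\epsilon_n=\bE|z_1-\bE(z_1\mid\cF_n)|^2$, which is nonincreasing in $n$ for fixed $p$. Put $Q_n=\hat m_c^T\hat m_c/n$. In Steps 1--3 we assume that $\epsilon_n-\epsilon_{n+1}\to0$.

\emph{Step 1: the conditional variance.} The increment $\bE(z_c\mid\cF_{n+1})-\bE(z_c\mid\cF_n)$ has mean squared norm $o(n)$. In particular, $Q_{n+1}-Q_n\toP0$. By \eqref{eq:b},
\[
\bE\{\nu b(Y)^T\mid\cC_n\}=z_c(z_c^Tz_c)^{-1}.
\]
Given $\cF_n$, the second moment matrix of $\operatorname{vec}\{\nu b(Y)^T\}$ has operator norm $O_p(1/n)$. Its conditional cross-covariance with the increment therefore has Frobenius norm $o_p(1)$. This cross-covariance equals
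\[
\cov\{\operatorname{vec}z_c,\operatorname{vec}z_c(z_c^Tz_c)^{-1}\mid\cF_n\}=\var(\operatorname{vec}z_c\mid\cF_n)/n+o_p(1).
\]
Hence Lemma~\ref{lem:cav} applies to $a=z_c$, and $\hat m_c^Tz_c/n=Q_n+o_p(1)$.

\emph{Step 2: $Q_n$ stays away from $I$.} Suppose $\lambda_1(Q_n)>1-c$, where $c<1/4$. Outside an event of vanishing probability, the leading left singular vector of $\hat m_c$ then has squared distance at most $2c$ from $\col(z_c)$. If the responses were independent of $X$, then $\col(z_c)$ would be uniform in $\col(X_c)$ given $\cF_n$. The distance event would then have probability at most $Cp^{d/2}(2c)^{p_0/2}$.

The log likelihood ratio of $P_0$ to that independent model is $\sum_i\log\ell_0(y_i\mid z_i)$. By the Gaussian logarithmic Sobolev inequality, $\bE\log\ell_0(Y\mid Z)\le\tr(\cI)/2$. The sum is thus at most $n(1+\tr\cI)$ with probability tending to one. For small enough $c$, it follows that $Q_n\preceq(1-c)I$ with probability tending to one.

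\emph{Step 3: the fixed point.} Put $\Lambda_n=\delta Q_n(I-Q_n)^{-1}$ and $w=(\delta I+\Lambda_n)\hat m^T\nu$. By Lemma~\ref{lem:pred}(a), the conditional parameters of $w$ are $(0,\Lambda_n,\Lambda_n)+o_p(1)$. In Lemma~\ref{lem:cav} we have $\Gamma_n=I-Q_n+o_p(1)$. Up to $o_p(1)$ errors in its parameters, the law there has density proportional to
\[
\ell_0(Y\mid v)\exp\{w^Tv-v^T(I+\Lambda_n)v/2\}.
\]
Apply that lemma to truncations of $\varphi=Z$. For a bounded continuous matrix function $G$, exchangeability gives
\begin{align*}
\bE\tr\{G(Q_{n+1})Q_{n+1}\}
&=\bE\{\bE(Z\mid\cF_{n+1})^TG(Q_{n+1})\,\bE(Z\mid\cF_{n+1})\}+o(1)\\
&=\bE\tr[G(Q_n)\{I-M(\Lambda_n)\}]+o(1).
\end{align*}
Choose $G$ so that $G(Q_n)=Q_n-I+M(\Lambda_n)$ when $Q_n\preceq(1-c)I$. Then $\bE|G(Q_n)|^2\to0$. Uniqueness in \eqref{eq:fp} gives $Q_n\toP Q$, and hence $\epsilon_n\to\tr(I-Q)$.

\emph{Step 4: all sequences.} By monotonicity, there are $n_-<n<n_+$ within $2\sqrt n$ of $n$ at which the increments of $\epsilon$ are $O(n^{-1/2})$. Steps 1--3 apply to both, so $\epsilon_{n_-}-\epsilon_{n_+}\to0$. Thus the assumption $\epsilon_n-\epsilon_{n+1}\to0$ always holds.

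Finally, apply Lemma~\ref{lem:cav} with $H=1$ and $H=h(z_1,y_1)$. This gives $\cov(h_1,h_{n+1}\mid\cF_{n+1})=o_*(1)$, and the last claim follows by exchangeability.
\end{proof}

Let $W_i$ be the prediction at $x_i$ of $\hat m(\delta I+\Lambda)$, with $\hat m$ and the regression both computed without row $i$. For bounded $h$ with mean zero, let $\tilde\omega_i$ be the corresponding prediction of $h$. Call a function of $(w,\omega,z,y)$ {\em regular} if it is uniformly Lipschitz in $(w,\omega)$ and is square integrable when $w=0$ and $\omega=0$.

\begin{lemma}[Empirical averages]\label{lem:lln}
\begin{enumerate}
\item[(a)] For $h\in L^2(P_0)$ and regular $\chi(w,y)$, $\|\hat h_i-\chi(W_i,y_i)\|\to\|\bar h-\chi\|$.
\item[(b)] The sample mean of a product of two regular functions of $(W_i,z_i,y_i)$ converges in $L^1$ to its expectation under the law of $(W,Z,Y)$.
\item[(c)] For $h\in L^2(P_0)$ with mean zero, both $\hat h^TPh/n$ and $|P\hat h|^2/n$ converge in $L^1$ to
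\begin{equation}\label{eq:proj}
\gamma\|\bar h\|^2+\delta\ip{h}{Z}^T\ip{\bar h}{Z}+\ip{\bar h}{\zeta}^TQ^{-1}\ip{h}{m-QZ}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemmas~\ref{lem:pred} and~\ref{lem:Q}, $(W_i,z_i,y_i)$ tends to $(W,Z,Y)$ in total variation, and $W_i=O_*(1)$. Lemma~\ref{lem:cav} gives the claim for bounded $h$. The general case follows because conditional expectations are $L^2$ contractions.

(b) By Lemma~\ref{lem:pred}(b), $W_1$ and $W_2$ change by $o_p(1)$ if both are computed without rows 1 and 2. The two resulting triples are independent given the other rows. Hence the variance of the sample mean tends to zero for bounded regular functions. Truncation and uniform integrability complete the proof.

(c) By continuity in $L^2$, we may take $h$ bounded. By (b), $\hat m^Th/n\to\ip{h}{m}$. Also, $h^TPh/n$ converges by Fact~\ref{fact:beta}. Lemma~\ref{lem:pred}(a) shows that $\tilde\omega_i$ has the limit $\tilde\omega=\ip{h}{Z}^TZ+\zeta'$. Here $(\zeta,\zeta')$ is normal and independent of $(Z,Y)$, with
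\[
\delta\cov(\zeta,\zeta')=(\delta I+\Lambda)\ip{h}{m-QZ}.
\]
The proof of (b) now applies with $\tilde\omega_i$ included. The leave-one-out formula for least squares gives $(Ph)_i=\gamma h_i+\delta\tilde\omega_i+o_*(1)$. Using (a), we obtain
\[
\hat h^TPh/n\to\gamma\|\bar h\|^2+\delta\ip{\bar h}{\tilde\omega}.
\]
Regressing $\zeta'$ on $\zeta$ turns this into \eqref{eq:proj}. Finally, $|P\hat h|^2=\bE(\hat h^TPh\mid\cF_n)$.
\end{proof}

\section{Proofs for Section~\ref{sec:env}}\label{s:env}

Let $s,h\in L^2(P_0)$ have mean zero. Consider laws of $(Z,U,Y)$ whose density relative to $P_0\otimes\cN(0,1)$ is
\begin{equation}\label{eq:local}
1+n^{-1/2}s+n^{-1/4}hU+\epsilon_n,\qquad\|\epsilon_n\|=o(n^{-1/4}),\quad\|\bE(\epsilon_n\mid Z,Y)\|=o(n^{-1/2}).
\end{equation}
The other predictors are independent standard normal. Let $L_n(s,h)$ be the likelihood ratio of such a model to $P_0$ on $\cF_n$.

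We say that a sequence of laws has {\em parameter} $(s,h)$ if it is within Hellinger distance $o(n^{-1/2})$ of \eqref{eq:local}. The laws of the two samples then differ by $o(1)$ in total variation. Truncating its score shows that every local null has a parameter $(s,0)$.

Let $P_N$ project onto $\col(X_N)$. Define
\[
A_n(h)=|P_Nh|^2-\frac{p_0}{n}|h|^2,\qquad\cQ_n(h)=\frac{A_n(h)}{2\gamma\sqrt n},\qquad\sigma^2(h)=\frac{\delta\|h\|^4}{2\gamma}.
\]
For bounded $h$, the variable $\cQ_n(h)$ has bounded exponential moments. By Fact~\ref{fact:beta}, it is asymptotically $\cN(0,\sigma^2(h))$ given $z$ and the responses. If $h$ is also orthogonal to $1$ and $Z$, then $h^T(I-P_N)(1_n,z)=O_p(\sqrt n)$, and therefore
\begin{equation}\label{eq:PN}
h^T(P-P_N)h=O_p(1).
\end{equation}

\begin{lemma}[Likelihood ratios]\label{lem:lr}
\begin{enumerate}
\item[(a)] $L_n(s,h)$ is bounded in $L^2$ and is determined by $(s,h)$ up to $o(1)$ in $L^2$. Moreover, $\limsup_n\|L_n(s,h)-L_n(s',h')\|\to0$ as $(s',h')\to(s,h)$.
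\item[(b)] For bounded $s$ and $h$, up to $o(1)$ in $L^2$,
\[
L_n(s,h)=\bE\Bigl[\exp\Bigl\{n^{-1/2}\sum_is_i+\cQ_n(h)-\frac{\|s\|^2+\sigma^2(h)}2\Bigr\}\Bigm|\cF_n\Bigr].
\]
\item[(c)] For every $a\in\bR^d$, after a rotation of $(Z,U)$, model \eqref{eq:alt} has parameter $(s_a,g-a^T\dot\ell)$ for some $s_a$. The law of the response and the rotated $Z$ is a local null with parameter $(s_a,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The law on $\cF_n$ is unchanged if $U$ lies along a uniformly random unit direction $\vartheta$ among the $p_0$ noise coordinates. Consider two such mixture likelihood ratios for the complete data. Let $\varrho$ be the inner product of two independent copies of $\vartheta$. A Hermite expansion in $U$ shows that the expected product of the two ratios is
\[
\bE\Bigl[1+\frac{\ip{s}{s'}+o(1)}n+\frac{\varrho\{\ip{h}{h'}+o(1)\}}{\sqrt n}\Bigr]^n ,
\]
with errors uniform in $\varrho$. The variable $\sqrt n\varrho$ is uniformly sub-Gaussian and tends to $\cN(0,1/\gamma)$. The expectation thus converges to $\exp\{\ip{s}{s'}+\ip{h}{h'}^2/(2\gamma)\}$. This kernel is continuous, and conditioning on $\cF_n$ is a contraction.

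(b) By (a), we may use the density $(1+s/\sqrt n)\exp(n^{-1/4}hU-n^{-1/2}h^2/2)$. The mixture likelihood ratio is
\[
\prod_i(1+s_i/\sqrt n)\;e^{-|h|^2/(2\sqrt n)}\;\bE_\vartheta\exp(n^{-1/4}h^TX_N\vartheta).
\]
Put $\mu_n=|X_N^Th|^2/(2p_0\sqrt n)$. By its power series, the last factor equals $e^{\mu_n}\bE\prod_{0\le i<N}(1+2i/p_0)^{-1}$, where $N$ is Poisson with mean $\mu_n$. This expectation is at most one and tends in probability to $\exp\{-\|h\|^4/(4\gamma)\}$. In particular, the mixture ratio is $O_*(1)$.

Next, $|X_N^Th|^2=|P_Nh|^2\chi_n^2$, where $\chi^2_n$ is independent of $z$, the responses and $P_N$. Therefore
\[
\mu_n-\frac{|h|^2}{2\sqrt n}=\cQ_n(h)+\frac{\|h\|^2(\chi_n^2-n)}{2\sqrt n}+o_p(1).
\]
Integrating out $\chi_n^2$ contributes the factor $\exp(\|h\|^4/4)$. Since $\cF_n$ is determined by $z$, the responses and $P_N$, (b) follows.

(c) Rotate $(Z,U)$ by the exponential of $n^{-1/4}\bigl(\begin{smallmatrix}0&a\\-a^T&0\end{smallmatrix}\bigr)$. By Assumption~\ref{ass:link} and dominated convergence, the square root of the density ratio in the new coordinates is
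\[
1+n^{-1/4}(g-a^T\dot\ell)U/2+n^{-1/2}B+o(n^{-1/2})\quad\text{in }L^2,
\]
for some $B\in L^2$. Truncate $B$ at a slowly increasing level, drop the remainder, square and normalize. Because $g-a^T\dot\ell\in L^4$, the result has the form \eqref{eq:local}. Taking marginals does not increase the Hellinger distance, and the rotated $Z$ is standard normal. This gives the last claim.
\end{proof}

Fix a bounded $s$ with mean zero and a finite-dimensional space $\mathcal H$ of bounded functions. For $c\in\{0,1\}$, $\tau\in[0,1]$ and $h$ in a fixed ball of $\mathcal H$, put
\[
\cQ=\cQ_n(h),\qquad R=\exp\Bigl(cn^{-1/2}\sum_is_i+\tau\cQ\Bigr),\qquad\hat R=\bE(R\mid\cF_n),\qquad S=\bE(\cQ\mid\cF_n).
\]
A prime denotes the same quantity computed from the first $n-1$ rows and $\cF_{n-1}$, with the factors $n^{-1/2}$ unchanged. Call a sequence of sample sizes {\em good} if
\[
\|\hat R-\hat R'\|+\|S-S'\|=O(n^{-1/2})
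\]
uniformly in $(c,\tau,h)$. Let $\omega_i$ be the leave-one-out least squares prediction of $h_i$ from $X_N$ alone, without intercept.

\begin{lemma}[Increments]\label{lem:inc}
\begin{enumerate}
\item[(a)] $\sqrt n(R-R')=R'\bigl[cs_n+\tau\{\delta(2h_n\omega_n-\omega_n^2)+\gamma\|h\|^2\}/(2\gamma)\bigr]+o_*(1)$.
\item[(b)] If $\bE h=0$, then $\cQ=\delta(2\gamma\sqrt n)^{-1}\sum_ih_i\omega_i+o(1)$ in $L^2$.
\item[(c)] Let $p/N\to\gamma$ and let $\varepsilon>0$ be small. Each of the intervals $[(1-\varepsilon)N,N]$ and $[N,(1+\varepsilon)N]$ contains a good sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $l_i=(P_N)_{ii}$ and $\gamma_n=p_0/n$, so that $l_i=\gamma_n+O_*(n^{-1/2})$. Adding row $n$ increases the residual sum of squares by $(1-l_n)(h_n-\omega_n)^2$. Hence
\begin{equation}\label{eq:inc}
A_n-A_{n-1}=(1-\gamma_n)(2h_n\omega_n-\omega_n^2)+\gamma_n\|h\|^2+O_*(n^{-1/2}),
\end{equation}
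which gives (a).

For (b), use $(1-l_i)\omega_i=\sum_{j\ne i}(P_N)_{ij}h_j$ to write
\[
A_n-\delta\sum_ih_i\omega_i=\sum_i(h_i^2-\|h\|^2)(l_i-\gamma_n)+\sum_{i\ne j}h_ih_j(P_N)_{ij}\Bigl(1-\frac\delta{1-l_i}\Bigr).
\]
Conditioning on $X_N$ shows that both sums have second moment $o(n)$.

For (c), the conditional variance of $\omega_n$ given the earlier rows is distributed as $|P_Nh|^2/\chi^2_{n-p_0}$, with numerator computed from those rows. It equals $\gamma_n\|h\|^2/(1-\gamma_n)+O_*(n^{-1/2})$. The conditional mean of \eqref{eq:inc} is therefore $O_*(n^{-1/2})$.

By polarization, every $A_n(h)$ with $h\in\mathcal H$ is a linear combination of finitely many such statistics. Collect these and $\sum_{i\le n}s_i$ in a vector, divide by $\sqrt N$, and call the result $\mathbf A_n$. It has bounded exponential moments. Its increments are $O_*(N^{-1/2})$, with conditional means $O_*(N^{-1})$.

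Regard $\mathbf R_n=(\mathbf A_n,\ v\mapsto e^{v^T\mathbf A_n})$ as an element of a Hilbert space. For the second component we use a Sobolev norm on a large cube, of order high enough to dominate the supremum norm. By Taylor's formula, $\mathbf R_n$ is bounded in $L^2$, and its conditional mean increments are $O(N^{-1})$ in $L^2$. With $\hat{\mathbf R}_n=\bE(\mathbf R_n\mid\cF_n)$, it follows that
\[
\|\hat{\mathbf R}_n-\hat{\mathbf R}_{n-1}\|^2\le\|\hat{\mathbf R}_n\|^2-\|\hat{\mathbf R}_{n-1}\|^2+C/N .
\]
Summing over either interval shows that some term is at most $C/(\varepsilon N)$.
\end{proof}

The next lemma is the main step. It applies at any limiting ratio in the neighborhood of Assumption~\ref{ass:unique}, and we denote that ratio by $\gamma$.

\begin{lemma}[Key identity]\label{lem:key}
Let the sample sizes be good, and let $h\in\mathcal H$ be orthogonal to $1$, $Z$ and $m$. Let $G$ be uniformly bounded, $\cF_n$-measurable and symmetric in the rows. Suppose that $\|G-G'\|=O(n^{-1/2})$ for some uniformly bounded $\cF_{n-1}$-measurable $G'$. Then
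\[
\bE\{GR(\cQ-S)\}=\tau\,\frac{\delta}{2\gamma}\bigl(\|h\|^4-\|\bar h\|^4\bigr)\,\bE(GR)+o(1).
\]
\end{lemma}

\begin{proof}
Assume $h\ne0$. Both $h$ and $\bar h$ are orthogonal to $1$, $Z$, $W$ and $m$. The left side equals $\bE\{G(R-\hat R)\cQ\}$. By Lemma~\ref{lem:inc}(b) and exchangeability, it is
\begin{equation}\label{eq:one}
\frac{\delta}{2\gamma}\sqrt n\,\bE\{G(R-\hat R)h_n\omega_n\}+o(1).
\end{equation}

\emph{Step 1: the last observation.} Compute $\hat h$ from the first $n-1$ rows, and let $\bar\omega$ be its prediction at $x_n$. The least squares coefficients of $h$ on $1_n$ and $z$ tend to zero, so $\omega_n=\tilde\omega_n+o_*(1)$. We have $|Ph|^2/n\to\gamma\|h\|^2$. By Lemma~\ref{lem:lln}, $\hat h^TPh/n$ and $|P\hat h|^2/n$ tend to $\gamma\|\bar h\|^2$. By the same lemma, the inner products of $h$ and $\hat h$ with $1_n$, $z$ and $\hat m$ are $o_p(n)$.

Lemma~\ref{lem:pred}(a) now gives the limiting law of $(\omega_n,\bar\omega)$ given the earlier rows. It is centered normal and independent of $(W_n,z_n,y_n)$, with
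\begin{equation}\label{eq:cov}
\var(\omega_n)=\gamma\|h\|^2/\delta,\qquad\cov(\omega_n,\bar\omega)=\var(\bar\omega)=\gamma\|\bar h\|^2/\delta .
\end{equation}
By Lemma~\ref{lem:Q}, we may apply Lemma~\ref{lem:cav} to $a=(z_c,P_ch)$. The limit of $\Gamma_n$ is block diagonal. Put
\[
\Xi_0=h_n\omega_n-\bar h(W_n,y_n)\,\bar\omega .
\]
After truncating the last coordinate, the lemma gives $\bE(H\Xi_0\mid\cF_n)=o_*(1)$ for every $\cC_{n-1}$-measurable $H=O_*(1)$. By \eqref{eq:PN} and Lemma~\ref{lem:inc}(a), $R=\bE(R'\mid\cC_{n-1})+o_*(1)$. Thus
\begin{equation}\label{eq:small}
\bE(\Xi_0\mid\cF_n)=o_*(1),\qquad\bE\{(R-\hat R)\Xi_0\mid\cF_n\}=o_*(1).
\end{equation}

\emph{Step 2: predictions from fewer rows.} Fix a small $\eta>0$. In this proof a circle marks quantities for the first $\lfloor(1-\eta)n\rfloor$ rows, whose ratio is $\gamma/(1-\eta)$. Let $(W^\circ,\omega^\circ)$ be the prediction at $x_n$, from those rows, of
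\[
\bigl(\hat m^\circ(\delta^\circ I+\Lambda^\circ),\ \ \hat h^\circ-\hat m^\circ(Q^\circ)^{-1}\ip{h}{m^\circ}\bigr).
\]
Let $\theta$ be its parameter in Lemma~\ref{lem:pred}(a). By Lemma~\ref{lem:lln}, $\theta=\theta^\circ+o_*(1)$ for a constant $\theta^\circ$. Under $\theta^\circ$, the variable $W^\circ$ is the surrogate index for $\Lambda^\circ$. The subtraction in the last column makes $\omega^\circ$ centered and independent of $(W^\circ,Z,Y)$ under $\theta^\circ$.

Fix $\iota>0$. For small $\eta$ there is a function $\chi(w,y)$ with three bounded derivatives in $w$ such that $\|\chi-\bar h\|\le\iota$, $|\chi|\le\sup|h|+1$, and $\chi$ is orthogonal to $1$, $Z$ and $W^\circ$ under $\theta^\circ$. To obtain it, approximate $\bar h$ by a smooth function, and correct the $2d+1$ small moments with fixed smooth functions. This is possible because $1$ and the coordinates of $m$ and $W$ are linearly independent. The derivative bounds do not depend on $\eta$. Put
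\[
\Xi=h_n\omega_n-\chi(W^\circ,y_n)\,\omega^\circ .
\]

The limits of $\bE|\hat m_1|^2$ and $\bE\hat h_1^2$ are continuous in the ratio. Since conditional means are martingales in the number of rows, $\limsup_n\|\hat m_1-\hat m_1^\circ\|$ and $\limsup_n\|\hat h_1-\hat h_1^\circ\|$ vanish as $\eta\to0$. So does $\ip{h}{m^\circ}$. Lemma~\ref{lem:pred}(b) then gives
\begin{equation}\label{eq:lag}
\lim_{\iota\to0}\limsup_{\eta\to0}\limsup_{n\to\infty}\|\Xi-\Xi_0\|=0 .
\end{equation}
All moments are bounded uniformly, so the same holds in every $L^j$.

\emph{Step 3: the conditional mean of $\Xi$.} Given the first $n-1$ rows, $h_n\omega_n$ has mean zero. Write $\omega^\circ=t_0+t_1^TZ+\zeta'$, and let $t_2$ be the covariance of $\zeta'$ with the noise in $W^\circ$. These three quantities are coordinates of $\theta$. Gaussian integration by parts gives
\[
\phi(\theta):=\bE_\theta(\chi\omega^\circ)=t_0\,\bE_\theta\chi+t_1^T\bE_\theta(\chi Z)+t_2^T\bE_\theta\nabla\chi .
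\]
In each product, both factors are Lipschitz in $\theta$ and vanish at $\theta^\circ$.

The predictions at the rows between $(1-\eta)n$ and $n-1$ are $\cF_{n-1}$-measurable. Use their sample mean, their sample covariance and their sample cross-moment with $b(y_i)$ to estimate $\theta$, projecting the estimate of $\theta_2$ onto the positive semidefinite cone. This gives an $\cF_{n-1}$-measurable $\hat\theta=\theta+O_*(n^{-1/2})$. Consequently,
\[
|\phi(\theta)-\phi(\hat\theta)|\le C|\theta-\hat\theta|\,(|\theta-\theta^\circ|+|\hat\theta-\theta^\circ|)=o_*(n^{-1/2}).
\]
Since $R'-\hat R'$ is orthogonal to $\cF_{n-1}$,
\begin{equation}\label{eq:first}
\sqrt n\,\bE\{G'(R'-\hat R')\Xi\}=-\sqrt n\,\bE\bigl[G'(R'-\hat R')\{\phi(\theta)-\phi(\hat\theta)\}\bigr]\to0 .
\end{equation}

\emph{Step 4: conclusion.} The term $\chi(W^\circ,y_n)\omega^\circ$ is $\cF_n$-measurable, so $h_n\omega_n$ may be replaced by $\Xi$ in \eqref{eq:one}. Decompose
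\[
G(R-\hat R)=G'(R'-\hat R')-G'(\hat R-\hat R')+(G-G')(R-\hat R)+G'(R-R').
\]
Multiply by $\sqrt n\,\Xi$ and take expectations. The first term vanishes by \eqref{eq:first}. Goodness and the assumption on $G$ bound the second and third by
\[
C\|\bE(\Xi\mid\cF_n)\|+C\|\bE\{(R-\hat R)\Xi\mid\cF_n\}\|,
\]
where $C$ does not depend on $\eta$ or $\iota$. By \eqref{eq:small} and \eqref{eq:lag}, they vanish in the iterated limit.

In the fourth term use Lemma~\ref{lem:inc}(a), and replace $\Xi$ by $\Xi_0$. Since $\Xi_0$ is odd in $(\omega_n,\bar\omega)$, only $2h_n\omega_n$ contributes to the limit. By \eqref{eq:cov}, the contribution is
\[
\frac{\tau\delta}{\gamma}\Bigl(\|h\|^2\,\frac{\gamma\|h\|^2}{\delta}-\|\bar h\|^2\,\frac{\gamma\|\bar h\|^2}{\delta}\Bigr)\bE(GR)+o(1).
\]
Substitution in \eqref{eq:one} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
\emph{Step 1: good sample sizes.} Take $h$ as in Lemma~\ref{lem:key}. Write $\sigma^2=\sigma^2(h)$ and $J_h=\delta\|\bar h\|^4/(2\gamma)$, and show the dependence of $R$ on $\tau$. Fix $\tau_1\in[0,1]$. Let $G_0$ be a compactly supported Lipschitz function of $(S,\hat R(0),\hat R(\tau_1))$. The weight
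\[
G_\tau=G_0\exp\{-\tau S-\tau^2(\sigma^2-J_h)/2\}
\]
satisfies the conditions of Lemma~\ref{lem:key}. Hence
\[
\frac d{d\tau}\bE\{G_\tau R(\tau)\}=\bE\bigl[G_\tau R(\tau)\{\cQ-S-\tau(\sigma^2-J_h)\}\bigr]\to0,
\]
and the derivative is uniformly bounded. Integration gives $\bE(G_0\mathcal E)\to0$, where
\[
\mathcal E=\hat R(\tau_1)e^{-\tau_1S-\tau_1^2(\sigma^2-J_h)/2}-\hat R(0).
\]
Take $G_0$ to be $\mathcal E$ times a nonnegative cutoff function. By tightness, $\mathcal E\toP0$. Thus, for every $\tau\in[0,1]$,
\[
\hat R(\tau)e^{-\tau^2\sigma^2/2}=\hat R(0)\,e^{\tau S-\tau^2J_h/2}+o_*(1).
\]
The expectation of the left side tends to $e^{c\|s\|^2/2}$ for every $\tau$. This identifies the limiting Laplace transform of $S$, so $S\tod\cN(0,J_h)$ under the parameter $(cs,0)$. By Lemma~\ref{lem:lr}(b), the case $\tau=1$ reads
\begin{equation}\label{eq:fact}
L_n(cs,h)=L_n(cs,0)\,e^{S-J_h/2}+o(1)\quad\text{in }L^2,\qquad c\in\{0,1\},
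\end{equation}
for the densities used in the proof of that lemma.

\emph{Step 2: all sample sizes.} Let $N$ be the actual sample size, and let $s\in L^2(P_0)$ have mean zero. Keep the laws \eqref{eq:local} indexed by $N$, and now write $L_n(\cdot,\cdot)$ for their likelihood ratios on $\cF_n$. These are martingales in $n$. If $n/N\to\lambda$, the parameter $(s,g^*)$ becomes $(\lambda^{1/2}s,\lambda^{1/4}g^*)$ in the units of $n$.

Approximate $s$ and $g^*$ by bounded functions. The matrix of inner products between $(1,Z,\dot\ell)$ and $(1,Z,m)$ is block triangular and invertible. Let $\mathcal H$ be spanned by the approximation to $g^*$ and by fixed bounded approximations to $(1,Z,\dot\ell)$ that preserve this invertibility. By \eqref{eq:orth} and Proposition~\ref{prop:fp}, for every ratio near $\gamma$ there is an $h\in\mathcal H$ near $g^*$ that is orthogonal to $1$, $Z$ and the corresponding $m$. For this $h$, $J_h$ is near $J$.

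Choose good sequences $n_-\le N\le n_+$ by Lemma~\ref{lem:inc}(c), and apply Step 1 to each. Write $\approx$ when the limit superior of the error can be made arbitrarily small by improving the approximations and decreasing $\varepsilon$. By \eqref{eq:fact} and Lemma~\ref{lem:lr}(a), for $n=n_\pm$,
\begin{gather*}
L_n(s,g^*)\approx L_n(s,0)L_n(0,g^*)\ \text{ in }L^1,\qquad\bE L_n(0,g^*)^2\approx e^J,\\
\bE\bigl[L_n(s,0)\,\varphi\{L_n(0,g^*)\}\bigr]\approx\bE\,\varphi\bigl(e^{\cN(-J/2,J)}\bigr)
\end{gather*}
for every bounded Lipschitz $\varphi$.

The second relation and the martingale property give $L_N(0,g^*)\approx L_{n_+}(0,g^*)$ in $L^2$. Substitute this in the other two relations at $n_+$, and condition on $\cF_N$. The resulting statements do not involve the approximations. We conclude that
\[
L_N(s,g^*)-L_N(s,0)L_N(0,g^*)\to0\quad\text{in }L^1,
\]
and that $\log L_N(0,g^*)\tod\cN(-J/2,J)$ under the parameter $(s,0)$.

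\emph{Step 3: the envelope.} Take $L_N=L_N(0,g^*)$. Let $P_N^*$ be the local null in Lemma~\ref{lem:lr}(c) with $a=a^*$. Step 2 gives (a) and (b). Part (c) follows from the Neyman--Pearson lemma and Le Cam's third lemma.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}\label{s:exact}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Condition on $z$, the responses, and all randomization except $\xi$. Then $\cX$ is uniform among the $(p+1)$-dimensional subspaces that contain $\col(1_n,z)$.

\emph{Step 1: the law of $\cX$ given the fit.} Given $\cX$, strong convexity makes the map
\[
(u,r)\in\cX^d\times(\cX^\perp)^d\ \longmapsto\ \xi=\nabla\rho(u)-r
\]
a diffeomorphism. Its derivative is block triangular. The absolute determinant is $\mathcal J(\cX)=\det(E^TDE)$, where $E$ is a frame spanning $\cX^d$.

Introduce a reference law in which $\cX$ is as above and $(u,r)=(P\xi',(I-P)\xi')$ for a standard normal $\xi'$. The density of the true law relative to it is $\mathcal J(\cX)$ times a function of $(u,r)$ alone. Under both laws, $(1_n,z,u,r)$ has full column rank almost surely. We may thus write
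\[
\cX=\col(1_n,z,u)\oplus\cV,\qquad\cV\subset\cL,\qquad\dim\cV=p',\quad\dim\cL=n'.
\]
The reference law is invariant under rotations that fix $1_n$ and $z$. Under it, $\cV$ is therefore uniform in $\cL$ given $(u,r)$. Since $\xi$ is a function of $(u,r)$, the true law of $\cV$ given $\cG$ has density proportional to $\mathcal J$ relative to the uniform law.

\emph{Step 2: removing the principal angles.} Let $\cV$ be uniform, and put $B=F_0^TP_\cV F_0=F_0^TPF_0$. Then $B$ has the law of $\bB$. Almost surely its eigenvalues $\cos^2\vartheta_i$ are distinct and lie in $(0,1)$. The principal angle decomposition is
\[
\cV=\operatorname{span}\{\cos\vartheta_i\,f_i+\sin\vartheta_i\,o_i:i\le j\}\oplus\cV'',
\]
where the $f_i$ span $\col(F_0)$, and all the $f_i$ and $o_i$ are orthonormal and orthogonal to $\cV''$.

Define $\cV_0$ by replacing each $\vartheta_i$ with $\arccos\sqrt{\gamma'}$. This map commutes with the orthogonal transformations of $\cL$ that fix $F_0$. That group acts transitively on the subspaces with $B=\gamma'I$, and it preserves the conditional law of $\cV$ given $B$. Hence $\cV_0$ is independent of $B$.

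\emph{Step 3: the determinant.} When one angle varies at unit speed, $E$ can be chosen so that $\dot E$ has $d$ singular values equal to one and all others zero. Since $\|(E^TDE)^{-1}E^TD\|_{op}\le\sqrt\kappa$,
\[
|(\log\mathcal J)^{\cdot}|=2\bigl|\tr\{(E^TDE)^{-1}E^TD\dot E\}\bigr|\le2d\sqrt\kappa .
\]
Thus $|\log\mathcal J(\cV)-\log\mathcal J(\cV_0)|\le\Delta(B)$. By Step 1, the conditional expectation in the theorem is $\bE\{\mathcal J(\cV)\varphi(B)\}/\bE\mathcal J(\cV)$ under the uniform law. Bound the numerator and denominator using $\cV_0$, and cancel $\bE\mathcal J(\cV_0)$ by Step 2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:exact}]
The space $\col(F)\cap\col(z)^\perp$ lies in $\cL$ and has dimension at least $t$. Choose a $\cG$-measurable $n\times t$ frame $F_0$ in it. As in Zeng and Huang (2026), Fan's minimum principle gives $T_d\le\tr(F_0^TPF_0)$.

The function $\pi$ is $\cG$-measurable, continuous and nonincreasing. Let $x_\alpha$ be the smallest solution of $\pi(x)=\alpha$. Rejection implies $\tr(F_0^TPF_0)\ge x_\alpha$. By Theorem~\ref{thm:rep}, this event has conditional probability at most $\pi(x_\alpha)=\alpha$.
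\end{proof}

\section{Proofs for Section~\ref{sec:power}}\label{s:power}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Work first under $P_0$. Since $\kappa=O_p(1)$, Theorem~\ref{thm:rep} lets us apply Fact~\ref{fact:beta}, conditionally on $\cG$, to any $\cG$-measurable frame in $\cL$ with a bounded number of columns. For the same reason,
\[
\sqrt n(x_\alpha-t\gamma')\toP z_\alpha\sqrt{2t\gamma\delta}.
\]

Let $P_z$ project onto the residuals of $z$ on $(1_n,u)$, and put $A=F^TP_zF$. Then
\[
F^TPF=A+F^TP_\cV F=\gamma'I+(1-\gamma')A+O_p(n^{-1/2}).
\]
The matrix $A$ has $d$ eigenvalues bounded away from zero, and its kernel corresponds to $F_0$. Perturbation of an isolated group of eigenvalues gives
\[
T_d=\tr(F_0^TP_\cV F_0)+O_p(1/n).
\]

Let $h$ be bounded and orthogonal to $1$ and $Z$. Let $h'$ be the projection of the vector $h$ onto $\cL$. By \eqref{eq:PN}, up to a $\cG$-measurable term and $o_p(1)$,
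\[
\cQ_n(h)=h'^T(P_\cV-\gamma'I)h'/(2\gamma\sqrt n).
\]
Apply Fact~\ref{fact:beta} to a frame whose span contains $F_0$ and $h'$. Given $\cG$, this quadratic form and $\sqrt n(T_d-t\gamma')$ are asymptotically jointly normal and centered. The latter has variance $2t\gamma\delta$, and their covariance is $\delta|F_0^Th|^2/n$.

Now weight by the exponential in Lemma~\ref{lem:lr}(b), which is uniformly integrable. Conditionally on $\cG$, this shifts the mean of $\sqrt n(T_d-t\gamma')$ by that covariance. By Lemma~\ref{lem:lr}(c) with $a=0$, model \eqref{eq:alt} has parameter $(s_0,g)$. Let bounded pairs $(s,h)$ approach it. Since
\[
\bigl||F_0^Th|-|F_0^Tg|\bigr|/\sqrt n\le\|h-g\|+o_p(1),
\]
Lemma~\ref{lem:lr}(a) gives the standardized shift $\delta v_0/\sqrt{2t\gamma\delta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:sir}]
Repeat the preceding proof with $u$ and $r$ omitted and $q=H-1$. The conditional Beta law is now exact. The two tests have asymptotically equivalent critical values by Fact~\ref{fact:beta}. The law of large numbers gives the singular value condition and $v_0=\|k_H\|^2$.

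A function $\varphi(Y)$ that is orthogonal to $Z$ is also orthogonal to $f$, because $\bE(f\mid Y)=\bE(Z\mid Y)$. Hence $\ip{\varphi}{g}=\ip{\varphi}{k}$, which gives the inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Fix $\varepsilon\in(0,1)$. The erased model satisfies Assumptions~\ref{ass:link} and~\ref{ass:curv}. Until Step 3, the symbols $\Lambda$, $Q$, $m$, $\dot\ell$, $k$ and $W_i$ refer to that model. By \eqref{eq:curv}, the losses \eqref{eq:loss} are strongly convex with uniformly bounded Hessians. Thus $\kappa$ is bounded, and Corollary~\ref{coro:exact} gives the size.

\emph{Step 1: the fit recovers the conditional mean.} Put
\[
u_i^*=m(W_i,y_i^\circ),\qquad r_i^*=W_i-(\delta I+\Lambda)u_i^*=\nabla\rho_i(u_i^*).
\]
The function $m$ is Lipschitz in $w$ by \eqref{eq:curv}. Lemma~\ref{lem:lln}(a) gives $|u^*-\hat m|=o_p(\sqrt n)$, and therefore $|(I-P)u^*|=o_p(\sqrt n)$.

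Next let $h=\gamma Z-\dot\ell$, so that $\bar h=W-(\delta I+\Lambda)m$. By \eqref{eq:fp},
\[
\bE(\bar hZ^T)=\bE(\bar hm^T)=\Lambda-(\delta I+\Lambda)Q=0 .
\]
Consequently,
\[
\bE(\bar h\zeta^T)=\bE(\bar h\bar h^T),\qquad\bE\{(m-QZ)h^T\}=-\gamma Q .
\]
The expression \eqref{eq:proj} thus vanishes for each coordinate of $h$. Lemma~\ref{lem:lln}(a) and (c) give $|Pr^*|=o_p(\sqrt n)$.

The gradient of the objective along $\cX^d$ therefore has norm $o_p(\sqrt n)$ at $Pu^*$. Strong convexity and the bound on the Hessians imply
\[
|u-u^*|+|r-r^*|=o_p(\sqrt n),\qquad\sum_i|\hat W_i-W_i|^2=o_p(n).
\]

\emph{Step 2: the power for fixed $\varepsilon$ and $\chi$.} The proof of Lemma~\ref{lem:lln}(b) also covers functions of $e_i$ and the unerased $y_i$. Hence the Gram matrix of $(1_n,z,u,r,g,\Psi)/\sqrt n$ converges to its population version.

Let $\chi^\perp$ be the residual of $\chi$ on $(1,m,W)$. If $k\ne0$ and $\chi$ is close to $k$, then $\chi^\perp\ne0$. It is a function of $(W,Y^\circ)$ that is orthogonal to $m$, so it is orthogonal to $Z$.

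The projection of $Z$ onto the span of $(1,m,W)$ is $m$, and $m=(I+\Lambda)^{-1}W$ when the response is erased. The residual of $e\,b(Y)$ on $(1,m,W)$ therefore has cross-moment with $Z$ equal to
\[
\bE\{e\,b(Y)(Z-m)^T\}=\varepsilon(I+\Lambda)^{-1}.
\]
This matrix is invertible. Theorem~\ref{thm:power} now applies with $t=1$ and
\[
v_0=\ip{\chi^\perp}{g}^2/\|\chi^\perp\|^2 .
\]
By \eqref{eq:orth}, $v_0\to\|k\|^2$ as $\chi\to k$ in $L^2$.

\emph{Step 3: removing the erasures.} In the erased model, the left side of \eqref{eq:fp} is $(1-\varepsilon)M(\Lambda)+\varepsilon(I+\Lambda)^{-1}$. By compactness and uniqueness, its solution converges to the original solution as $\varepsilon\to0$. The norm of its efficient score then converges to the original $\|k\|$, which is positive.

For each $j$ we can thus fix $(\varepsilon,\chi)$ with limiting power at least $\beta^*-1/j$. Letting $j$ increase slowly enough with $n$ gives limiting power at least $\beta^*$, and the size guarantee is unaffected. Theorem~\ref{thm:env}(c) supplies the reverse inequality.
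\end{proof}

\end{document}
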